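\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{The Complexity of Linear Approximated Equilibria\\ and of the Fixed Points of Linear Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear function approximation is the usual way to scale Q-learning, and in stochastic games it leads to the notion of a linear approximated equilibrium. We ask which feature spaces make the approximated problem easy to solve. Throughout, each agent has two actions and one weight vector per action, and the discount factor $\gamma$ is fixed. For two-agent Markov teams, a feature space of dimension at least two guarantees a deterministic linear approximated equilibrium if and only if it is spanned by indicators of states. For \emph{every} explicit family of feature spaces of growing dimension that stays inverse-polynomially far from this tabular case, finding a randomized equilibrium to inverse-polynomial accuracy is PPAD-complete. Merging two states is enough. We then consider a single agent and the on-policy fixed points of SARSA, and of Q-learning with exploration probability below $1-\gamma^2$. Their complexity is governed by the number $k$ of non-tabular dimensions of the feature space. When the accuracy and all transition probabilities are at least inverse-polynomial in the number $n$ of states, an approximate fixed point can be found by solving $n^{O(k+1)}$ linear programs. The same problem is PPAD-complete for every explicit family with $n^{\Omega(1)}$ dimensions that are inverse-polynomially far from tabular. Finally, if states are aggregated into $d$ cells and policies are constant on cells, every algorithm needs $2^{\Omega(d)}$ samples in the worst case to find a fixed point to constant accuracy.
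\end{abstract}

\section{Introduction.}\label{sec:intro}

Stochastic games model agents that learn while acting on a common environment. Their most benign case is the \emph{Markov team}, in which all agents receive the same reward. When each agent stores a full table of Q-values, teams are well understood. A deterministic equilibrium exists and can be computed by dynamic programming. Decentralized Q-learning finds one without observing the actions of other agents (Arslan and Y\"uksel~\cite{AY}), and a variant finds a team-optimal policy (Yongacoglu et al.~\cite{YAY}).

Tables are rarely affordable, and in practice they are replaced by linear combinations of features. Gao, Ma, Ba\c{s}ar and Birge~\cite{GMBB} studied decentralized Q-learning in this form. They introduced the \emph{linear approximated equilibrium}, in which each agent is greedy with respect to the least-squares fit of its optimal Q-function, and gave a finite-sample bound for reaching one. Their theorem assumes, among other things, that a deterministic equilibrium of this kind exists, that the approximated game is weakly acyclic, and that the approximation error is small compared with the gaps between Q-values. They ended by asking how features should be chosen so that the approximated equilibria resemble the true ones.

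A similar difficulty is much older, and arises with one agent. Q-learning and SARSA with linear features try to solve a projected Bellman equation whose weights depend on the policy being learned. Solutions have been known to exist since the work of de Farias and Van Roy~\cite{dFVR}, by Brouwer's theorem. The known convergence guarantees, however, need a policy that reacts weakly to the Q-values, or a stability condition on a fixed behavior policy~\cite{PP,MMR,ZXL,Chen}. One may hope that a better algorithm, or a better choice of features, would make such conditions unnecessary.

We show that, at inverse-polynomial accuracy and in the worst case, neither will, unless Nash equilibria of general games can be computed efficiently. Our reductions do not design bad features. They take the features as \emph{input} and build a hard team, or a hard Markov decision process (MDP), around them.

\subsection{Contributions.}

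All results concern two actions per agent, one weight vector per action, and a fixed discount factor $\gamma\in(0,1)$. Let $W$ be the span of $d$ features on $n$ states. Let $k(W)$ be $d$ minus the number of states whose indicator lies in $W$, and define $k_\sigma(W)$ in the same way by counting indicators at distance less than $\sigma$ from $W$.

\begin{itemize}
\item We characterize the features that are safe in two-agent Markov teams (Theorem~\ref{thm:team} and Corollary~\ref{cor:team}). If $k(W)=0$, the team optimum is a linear approximated equilibrium. If $k(W)\ge1$ and $d\ge2$, some team has no deterministic linear approximated equilibrium. If $k_\sigma(W)\ge1$, every instance of a PPAD-complete problem with $d-1$ variables can be embedded in a team, at accuracy polynomial in $\sigma/n$. This answers the question of~\cite{GMBB} in the negative for non-tabular features that are chosen without knowledge of the game.

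\item We classify the complexity of the on-policy fixed points of linear SARSA, and of linear Q-learning with a fixed exploration probability $\rho<1-\gamma^2$, in explicitly given MDPs (Theorems~\ref{thm:hard} and~\ref{thm:alg}). Suppose that the accuracy, the transition probabilities and $\sigma$ are at least inverse-polynomial in $n$. The problem is then PPAD-complete for every explicit family of feature spaces with $k_\sigma(W)=n^{\Omega(1)}$, and it is solvable in polynomial time when $k(W)$ is bounded. The hard case includes the aggregation of states in pairs, and a table from which one dimension has been removed. To our knowledge, these are the first hardness results for this fixed-point problem.

\item We prove a lower bound that needs no complexity assumption (Theorem~\ref{thm:samples}). With $d$ aggregated cells in an exponentially large state space, and policies that are constant on cells, finding a fixed point to constant accuracy takes $2^{\Omega(d)}$ samples. This holds even when the transition kernel is known and all cells are visited equally often.
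\end{itemize}

\subsection{Related Work.}

Three lines of work are closest to ours.

\subsubsection{Function Approximation in Stochastic Games.}
Besides~\cite{GMBB}, independent linear function approximation has been studied by Cui et al.~\cite{CZD} and Wang et al.~\cite{WLBJ} for correlated notions of equilibrium, and by Chen et al.~\cite{CZMOW} for zero-sum games. Their guarantees assume that the features represent the relevant backups, or degrade with the failure of that assumption. Stationary equilibria of general-sum stochastic games are PPAD-hard without any approximation (Daskalakis et al.~\cite{DGZ}). There the hardness comes from conflicting rewards. In our instances there is a single reward, and an exact optimal policy can be computed in polynomial time.

\subsubsection{The Projected Bellman Equation.}
For a fixed policy, the projected Bellman operator is a contraction in the norm weighted by the stationary distribution (Tsitsiklis and Van Roy~\cite{TVR}). For control, existence of fixed points under continuous action selection was proved in~\cite{dFVR}, by Perkins and Pendrith~\cite{PPe}, and by Meyn~\cite{Meyn}. Our Proposition~\ref{prop:single} is a version of these results, obtained by the same method. Van Roy~\cite{VR} showed that, for state aggregation, on-policy weights yield much better performance bounds than arbitrary weights. Convergence under additional conditions was proved by Perkins and Precup~\cite{PP}, Melo et al.~\cite{MMR}, Zou et al.~\cite{ZXL} and Chen et al.~\cite{Chen}. Without such conditions, the known guarantees are boundedness or convergence to a region~\cite{Gordon,ZTL,Meyn,LXZ}. Our results give a reason why this last group of guarantees has not been improved to polynomial-time convergence to a fixed point.

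\subsubsection{Lower Bounds.}
Finding a near-optimal policy when the optimal Q-function is linear is hard statistically (Weisz et al.~\cite{WAS}) and computationally (Kane et al.~\cite{KLLM}). Those bounds use specially designed features in exponentially large models, and they concern optimality. We ask only for a self-consistent solution.

The idea that one decision maker with a coarse view behaves like several players appears in the work of Piccione and Rubinstein~\cite{PR} on imperfect recall, and it is related to the valuation equilibrium of Jehiel and Samet~\cite{JS}. Theorem~\ref{thm:samples} combines this idea with the query lower bounds of Babichenko~\cite{Bab} and Rubinstein~\cite{Rub}. Tewolde et al.~\cite{TOCG} showed that a local equilibrium notion for one player with imperfect recall is CLS-complete. Anagnostides et al.~\cite{ACPSY} proved PPAD-hardness for stable points of performative prediction, where a fitted model also changes its own data. The hard problem that we start from is due to Papadimitriou and Peng~\cite{PaPe} and Deligkas et al.~\cite{DFHM}.

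\subsection{Organization.}
Section~\ref{sec:pre} introduces the model, the parameter $k_\sigma$, and threshold games. Section~\ref{sec:team} treats linear approximated equilibria in teams, and Section~\ref{sec:single} treats the fixed points of Q-learning and SARSA. Section~\ref{sec:con} concludes. The existence proofs and the proofs of Theorems~\ref{thm:alg} and~\ref{thm:samples} are in the appendices.

\section{Preliminaries.}\label{sec:pre}

The discount factor $\gamma$, and the exploration parameters of Section~\ref{sec:single}, are fixed rational numbers. Polynomials and the constants in $O(\cdot)$ may depend on them and on nothing else. All inputs to algorithms are rational. We write $t^+=\max\{t,0\}$.

\subsection{Markov teams.}

A two-agent Markov team consists of a set $\Scal$ of $n\ge2$ states, the action set $\{0,1\}$ for each agent, a common reward $r(s,a^1,a^2)\in[-1,1]$, and a transition kernel $P[s'\mid s,a^1,a^2]$. Both agents maximize the expected $\gamma$-discounted reward. A joint policy is \emph{team-optimal} if it maximizes this reward from every state. With one agent, the model is an MDP.

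A stationary policy is a vector $x\in[0,1]^{\Scal}$, where $x(s)$ is the probability of action $1$. The \emph{advantage} of a function $Q$ on $\Scal\times\{0,1\}$ is the vector $Q(\cdot,1)-Q(\cdot,0)$.

\begin{definition}\label{def:br}
A policy $x$ is an $\epsilon$-best reply to $\alpha\in\R^{\Scal}$ if $\alpha(s)^+-x(s)\alpha(s)\le\epsilon$ for all $s\in\Scal$.
\end{definition}

Greedy policies with any tie-breaking rule satisfy this definition, and so do Boltzmann policies with temperature at most $\epsilon$. If $x$ is an $\epsilon$-best reply to $\alpha$ and $t>0$, then
\begin{equation}\label{eq:br}
\alpha(s)\ge t\ \Longrightarrow\ x(s)\ge1-\epsilon/t,
\qquad
\alpha(s)\le -t\ \Longrightarrow\ x(s)\le\epsilon/t .
\end{equation}

We use one standard perturbation bound. Suppose that two MDPs have rewards bounded by $R$, that their rewards differ by at most $\delta$, and that their transition distributions differ by at most $\delta$ in $\ell_1$. Since the Bellman operator is a $\gamma$-contraction, their optimal value functions satisfy
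\begin{equation}\label{eq:sim}
\|V-V'\|_\infty\le \delta(1+R)/(1-\gamma)^2 .
\end{equation}

\subsection{Feature spaces.}

Let $\Psi\in\mathbb{Q}^{\Scal\times d}$ have rank $d\ge1$ and rows $\psi(s)^\top$, and let $W\subseteq\R^{\Scal}$ be its column space. An agent keeps one weight vector per action, so that $Q(s,a)=\psi(s)^\top\theta_a$. Its Q-functions form the space
\[
\Wcal:=\{Q:\ Q(\cdot,0)\in W,\ Q(\cdot,1)\in W\}.
\]
Let $\Pi$ be the Euclidean projection onto $W$, and let $e_s$ be the indicator of state $s$.

\begin{definition}\label{def:k}
For $\sigma\in(0,1]$, a state $s$ is $\sigma$-tabular if $\|e_s-\Pi e_s\|_2<\sigma$. We set
\[
k_\sigma(W):=d-\#\{s:\ s\text{ is $\sigma$-tabular}\},\qquad k(W):=d-\#\{s:\ e_s\in W\}.
\]
\end{definition}

We have $k_\sigma(W)\le k(W)$, with equality for small $\sigma$. Also, $k(W)=0$ exactly when $W$ is spanned by indicators. Three examples are useful.
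\begin{itemize}
\item For state aggregation, $k_{1/2}(W)=k(W)$ is the number of cells with more than one state.
\item For the hyperplane $W=\{f:\sum_sf(s)=0\}$, we have $k_{1/n}(W)=n-1$.
\item For a shift-invariant space of dimension $d<n$ on a cycle, such as a truncated Fourier basis, every indicator has squared distance $1-d/n$ from $W$. Hence $k_{1/n}(W)=d$.
\end{itemize}

In computational statements, $1/\sigma$ is an integer. We write $K:=n/\sigma$, and $K^{O(1)}$ denotes a quantity whose absolute value is at most a fixed power of $K$. A sequence $(W_j,\sigma_j)_{j\ge1}$ is an \emph{explicit family} if a feature matrix for $W_j$, and $1/\sigma_j$ in unary, can be written down in time polynomial in $j$.

Our proofs use coordinates given by a barycentric spanner (Awerbuch and Kleinberg~\cite{AK}).

\begin{lemma}\label{lm:basis}
One can compute in polynomial time a set $B\subseteq\Scal$ of $d$ states and a matrix $C\in[-2,2]^{\Scal\times B}$ whose columns lie in $W$, whose restriction to $B\times B$ is the identity, and which satisfies
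\begin{equation}\label{eq:C}
f(s)=\sum_{b\in B}C(s,b)f(b),\qquad\forall f\in W,\ s\in\Scal .
\end{equation}
For every $\sigma$, at least $k_\sigma(W)$ states $b\in B$ satisfy $|C(s,b)|\ge1/K$ for some $s\notin B$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:basis}]
Start from any $B$ for which the row submatrix $\Psi_B$ is invertible, and set $C=\Psi\Psi_B^{-1}$. If $|C(s,b)|>2$, replace $b$ by $s$. By Cramer's rule, this more than doubles $|\det\Psi_B|$. These determinants have polynomial bit length, so the process stops after polynomially many swaps.

At least $k_\sigma(W)$ states $b\in B$ are not $\sigma$-tabular. For each of them, the vector $C(\cdot,b)-e_b$ has Euclidean norm at least $\sigma$ and vanishes on $B$. One of its entries therefore has absolute value at least $\sigma/n$.
\end{proof}

\subsection{Threshold games.}

PPAD is the class of search problems for which computing a Nash equilibrium is complete. A \emph{threshold game} with $m\ge1$ players is a matrix $J\in\{0,1\}^{m\times m}$. A vector $x\in[0,1]^m$ \emph{solves} it if, for every $v$,
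\begin{equation}\label{eq:thr}
(Jx)_v>\tfrac58\ \Longrightarrow\ x_v\le\tfrac18,
\qquad
(Jx)_v<\tfrac38\ \Longrightarrow\ x_v\ge\tfrac78 .
\end{equation}
Solving threshold games is PPAD-complete. This was proved for a small constant tolerance around the threshold $1/2$ in~\cite{PaPe}, and for every tolerance below $1/6$ in~\cite{DFHM}. The tolerance in~\eqref{eq:thr} is $1/8$.

\section{Linear approximated equilibria in Markov teams.}\label{sec:team}

When agent 2 uses a policy $y$, agent 1 faces an MDP. Let $V^1_y$ be its optimal value function and $\alpha^1_y$ the advantage of its optimal Q-function. Define $V^2_x$ and $\alpha^2_x$ symmetrically. The least-squares fit of a Q-function in $\Wcal$ applies $\Pi$ to each action separately, so the fitted advantages are $\Pi\alpha^1_y$ and $\Pi\alpha^2_x$.

\begin{definition}\label{def:lae}
A joint policy $(x,y)$ is an $\epsilon$-linear approximated equilibrium ($\epsilon$-LAE) if $x$ is an $\epsilon$-best reply to $\Pi\alpha^1_y$ and $y$ is an $\epsilon$-best reply to $\Pi\alpha^2_x$.
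\end{definition}

A deterministic $0$-LAE is a linear approximated equilibrium in the sense of~\cite[Definition~5]{GMBB}, with a parameter set large enough not to bind. We allow randomization so that an equilibrium always exists.

\begin{proposition}\label{prop:team}
Every two-agent Markov team has a $0$-LAE for every feature space, and finding an $\epsilon$-LAE for a given $\epsilon>0$ is in PPAD.
\end{proposition}

The proof is in Appendix~\ref{app:exist}. Our first main result shows that any departure from tabular features can destroy the cooperative structure of a team.

\begin{theorem}\label{thm:team}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] If $k(W)=0$, then in every two-agent Markov team, every deterministic team-optimal joint policy is a $0$-LAE.
\item[(ii)] There are a polynomial $p$ and an algorithm with the following property. The input is a feature space $W$, a number $\sigma$ with $k_\sigma(W)\ge1$, and a threshold game with $m\le d-1$ players. In time polynomial in the input length and $1/\sigma$, the algorithm returns a two-agent Markov team on $\Scal$ and a set $U$ of $m$ states. All transition probabilities are at least $1/(2n)$. Whenever $(x,y)$ is an $\epsilon$-LAE with $\epsilon\le1/p(n/\sigma)$, the restriction $y|_U$ solves the threshold game.
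\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:team}
\begin{enumerate}
\item[(i)] Let $d\ge2$. Every two-agent Markov team on $\Scal$ has a deterministic $0$-LAE if and only if $W$ is spanned by indicators of states.
\item[(ii)] Let $(W_j,\sigma_j)$ be any explicit family with $\dim W_j>j$ and $k_{\sigma_j}(W_j)\ge1$. Given $j$ and $1/\epsilon$ in unary and a two-agent Markov team on the states of $W_j$, it is PPAD-complete to find an $\epsilon$-LAE.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:team}]
If $k(W)=0$, use Theorem~\ref{thm:team}(i). Otherwise $k_\sigma(W)\ge1$ for small $\sigma$. Apply Theorem~\ref{thm:team}(ii) with $m=1$ and $J=(1)$. Neither $0$ nor $1$ solves this threshold game, which proves~(i). For~(ii), take $j=m$ in Theorem~\ref{thm:team}(ii) and use Proposition~\ref{prop:team}.
\end{proof}

Thus the existence of a deterministic equilibrium, which is Assumption~3 of~\cite{GMBB}, cannot be ensured for all teams by any non-tabular $W$ of dimension at least two. Weak acyclicity of the approximated game implies existence, so it cannot be ensured either. Good features do exist once the game is known: if $(x^*,y^*)$ is team-optimal and $W$ contains $\alpha^1_{y^*}$ and $\alpha^2_{x^*}$, then $(x^*,y^*)$ is a $0$-LAE.

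\subsection{Proof of Theorem~\ref{thm:team}.}

For part~(i), a team-optimal joint policy makes each agent greedy with respect to its true advantage. If $k(W)=0$, then $\Pi$ keeps some coordinates and sets the others to zero. Both operations preserve greediness.

The idea of part~(ii) is as follows. The projection makes agent 1 choose the wrong action at one state $s_0$. The optimal Q-function of agent 1 ignores this mistake, while that of agent 2 accounts for it. The agents therefore disagree about the value of reaching $s_0$, and transitions to $s_0$ act as private rewards.

By Lemma~\ref{lm:basis}, there are $b_0\in B$ and $s_0\notin B$ such that $c:=C(s_0,b_0)$ satisfies $1/K\le|c|\le2$. Identify the players of the threshold game with a set $U\subseteq B\setminus\{b_0\}$. Define
\[
w:=-\frac c8\,C(\cdot,b_0),\qquad g:=w+e_{s_0}-\sum_{b\in B}C(s_0,b)e_b .
\]
Then $w\in W$, and $g-w$ is orthogonal to $W$ by~\eqref{eq:C}. Hence $\Pi g=w$. Moreover,
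\begin{equation}\label{eq:gw}
w|_U=0,\quad w(b_0)=-\frac c8,\quad w(s_0)=-\frac{c^2}8,\quad g(b_0)=-\frac{9c}8,\quad g(s_0)=1-\frac{c^2}8\ge\frac12 .
\end{equation}
Call a policy $x$ \emph{pinned} if it is greedy for $w$ at $s_0$ and $b_0$. By~\eqref{eq:gw}, a pinned policy has $x(s_0)g(s_0)=0$ and $x(b_0)g(b_0)=g(b_0)^+$.

We ignore the restriction of rewards to $[-1,1]$ until the end of the proof. Our teams have the form
\begin{equation}\label{eq:form}
r(s,a^1,a^2)=a^1r_1(s)+a^2r_2(s),\qquad
P[\,\cdot\mid s,a^1,a^2]=\tfrac1n\one+a^1D_1(s,\cdot)+a^2D_2(s,\cdot),
\end{equation}
where the rows of $D_1$ and $D_2$ sum to zero. Let $G_i(V):=r_i+\gamma D_iV$. The Bellman equations then read, with products taken coordinatewise,
\begin{subequations}\label{eq:bell}
\begin{align}
\alpha^1_y&=G_1(V^1_y),& V^1_y&=G_1(V^1_y)^++y\,G_2(V^1_y)+\text{constant},\\
\alpha^2_x&=G_2(V^2_x),& V^2_x&=G_2(V^2_x)^++x\,G_1(V^2_x)+\text{constant}.
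\end{align}
\end{subequations}

We first define a \emph{base team}. Outside $U$, let $r_1=g$ and $r_2=0$, and let the rows of $D_1$ and $D_2$ vanish. Set
\[
\Delta_1:=g(s_0)-g(b_0)^+,\qquad \Delta_2:=-g(b_0)^+ .
\]
For $u\in U$, let $\varsigma_u=-1$ if $g(u)\ge0$ and $\varsigma_u=1$ otherwise, and choose the rewards and rows at $u$ so that
\begin{equation}\label{eq:base}
\begin{aligned}
G_1(V)(u)&=g(u)+\frac{\gamma\varsigma_u}{8n}\big(V(s_0)-V(b_0)-\Delta_1\big),\\
G_2(V)(u)&=\frac{\gamma}{8n}\big(V(s_0)-V(b_0)-\Delta_2\big).
\end{aligned}
\end{equation}
All transition probabilities of the base team are at least $3/(4n)$. Let
\[
\beta:=\frac{\gamma g(s_0)}{8n},\qquad \beta_u:=g(u)-\varsigma_u\beta ,
\]
so that $|\beta_u|\ge\beta\ge\gamma/(16n)$. Define affine maps $X,Y:\R^{\Scal}\to\R^U$ by
\[
X(V)_u:=\frac{V(u)-V(b_0)+g(b_0)^+}{\beta_u},\qquad
Y(V)_u:=\frac{V(u)-V(b_0)+g(b_0)^+-g(u)^+}{\beta}.
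\]
The next lemma says that each agent's value function reveals the other agent's policy on $U$.

\begin{lemma}\label{lm:reveal}
In the base team, $Y(V^1_y)=y|_U$ for every $y$, and $X(V^2_x)=x|_U$ for every pinned $x$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:reveal}]
At the states $s_0,b_0\notin U$, equations~\eqref{eq:bell} give
\begin{equation}\label{eq:diff}
V^1_y(s_0)-V^1_y(b_0)=\Delta_1,\qquad
V^2_x(s_0)-V^2_x(b_0)=x(s_0)g(s_0)-x(b_0)g(b_0).
\end{equation}
The second difference equals $\Delta_2$ when $x$ is pinned. Substitute these into~\eqref{eq:base} and use $\Delta_1-\Delta_2=g(s_0)$. At $u\in U$ we obtain
\[
G_1(V^1_y)=g(u),\qquad G_2(V^1_y)=\beta,\qquad G_2(V^2_x)=0,\qquad G_1(V^2_x)=\beta_u .
\]
By~\eqref{eq:bell},
\[
V^1_y(u)-V^1_y(b_0)=g(u)^++\beta y(u)-g(b_0)^+,\qquad
V^2_x(u)-V^2_x(b_0)=\beta_ux(u)-g(b_0)^+ ,
\]
which is the claim.
\end{proof}

We next need to prescribe fitted advantages on $U$. Let $\Sigma$ be the principal submatrix of $\Pi$ indexed by $U$. Vectors in $\R^U$ are extended by zero to $\Scal$.

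\begin{lemma}\label{lm:Sigma}
The matrix $\Sigma$ is invertible, with $\|\Sigma^{-1}\|_2\le4n^2$, and $(\Pi\Sigma^{-1}z)|_U=z$ for all $z\in\R^U$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:Sigma}]
For $z\in\R^U$, let $f=\sum_{u\in U}z_uC(\cdot,u)\in W$. Then $\langle\Pi z,f\rangle=\langle z,f\rangle=\|z\|_2^2$ and $\|f\|_2\le2n\|z\|_2$. Hence $z^\top\Sigma z=\|\Pi z\|_2^2\ge\|z\|_2^2/(4n^2)$. The last assertion follows from the definition of $\Sigma$.
\end{proof}

Let $\eta=K^{-C_0}$, where $C_0$ is a large constant. The \emph{final team} is defined by
\begin{equation}\label{eq:final}
\tilde G_1(V):=G_1(V)+\eta\Sigma^{-1}\big(\tfrac12\one-JY(V)\big),\qquad
\tilde G_2(V):=G_2(V)+\eta\Sigma^{-1}\big(X(V)-\tfrac12\one\big).
\end{equation}
The maps $X$ and $Y$ do not change when a constant is added to $V$, so this team is again of the form~\eqref{eq:form}. Its rewards and transition probabilities differ from those of the base team only at states of $U$, and only by $\eta K^{O(1)}$. For large $C_0$, all its transition probabilities are at least $1/(2n)$. We mark its value functions and advantages with a tilde.

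\begin{lemma}\label{lm:signal}
If $C_0$ is large enough and $(x,y)$ is an $\eta^2$-LAE of the final team, then for all $u\in U$,
\[
(\Pi\tilde\alpha^1_y)(u)=\eta\big(\tfrac12-(Jy|_U)_u\big)+\eta^2K^{O(1)},\qquad
(\Pi\tilde\alpha^2_x)(u)=\eta\big(x(u)-\tfrac12\big)+\eta^2K^{O(1)} ,
\]
where the exponents do not depend on $C_0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:signal}]
Nothing was changed at $s_0$ or $b_0$, so~\eqref{eq:diff} holds exactly in the final team. Hence $G_1(\tilde V^1_y)=g$ by~\eqref{eq:base}, and
\begin{equation}\label{eq:fit1}
\Pi\tilde\alpha^1_y=w+\eta\,\Pi\Sigma^{-1}\big(\tfrac12\one-JY(\tilde V^1_y)\big).
\end{equation}
By~\eqref{eq:sim} and Lemma~\ref{lm:reveal}, $Y(\tilde V^1_y)=y|_U+\eta K^{O(1)}$. Since $w|_U=0$, Lemma~\ref{lm:Sigma} gives the first formula.

At $s_0$ and $b_0$ we have $|w|\ge1/(8K^2)$, while the second term of~\eqref{eq:fit1} is $\eta K^{O(1)}$. By~\eqref{eq:br}, $x$ is within $16K^2\eta^2$ of a pinned policy $x'$ with $x'|_U=x|_U$. Equations~\eqref{eq:diff} and~\eqref{eq:base} now give $G_2(\tilde V^2_x)=\eta^2K^{O(1)}$ in every coordinate. Comparing $\tilde V^2_x$ with $V^2_{x'}$ through~\eqref{eq:sim} gives $X(\tilde V^2_x)=x|_U+\eta K^{O(1)}$. The second formula follows from~\eqref{eq:final} and Lemma~\ref{lm:Sigma}.
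\end{proof}

Choose $C_0$ so that the errors in Lemma~\ref{lm:signal} are at most $\eta/16$ and $\eta\le1/128$. Suppose that $(Jy|_U)_u>5/8$. The fitted advantage of agent 1 at $u$ is then at most $-\eta/16$, so $x(u)\le16\eta\le1/8$ by~\eqref{eq:br}. The fitted advantage of agent 2 at $u$ is in turn at most $-\eta/4$, so $y(u)\le1/8$. In the same way, $(Jy|_U)_u<3/8$ implies $y(u)\ge7/8$. Thus $y|_U$ solves the threshold game.

Finally, divide all rewards by a bound of size $K^{O(1)}$ on their absolute values. This divides the advantages, and hence the required accuracy, by the same factor. The proof of Theorem~\ref{thm:team} is complete.

\section{Fixed points of Q-learning with linear function approximation.}\label{sec:single}

Definition~\ref{def:lae} projects the true optimal Q-function with uniform weights. A learning agent does something different: it bootstraps from its own approximation, and it weights states by how often it visits them. We now study the solutions of this self-consistent problem. One agent will suffice.

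Fix an exploration probability $\rho\in(0,1)$. An agent with baseline policy $x$ plays action $1$ with probability
\[
\bar x(s):=\rho/2+(1-\rho)x(s).
\]
We write $\bar x(a\mid s)$ for the resulting probability of action $a$. Fix also $\rho'\in\{0,\rho\}$, and define
\begin{align*}
V_Q(s)&:=(1-\rho')\max_aQ(s,a)+\frac{\rho'}2\sum_aQ(s,a),\\
(\Tcal Q)(s,a)&:=r(s,a)+\gamma\sum_{s'}P[s'\mid s,a]V_Q(s').
\end{align*}
The update
\begin{equation}\label{eq:update}
\theta_{a_t}\ \leftarrow\ \theta_{a_t}+\eta_t\,\psi(s_t)\big[r(s_t,a_t)+\gamma V_Q(s_{t+1})-Q(s_t,a_t)\big],
\end{equation}
with step size $\eta_t$, is linear Q-learning when $\rho'=0$ and expected SARSA when $\rho'=\rho$. We impose two assumptions throughout this section.

\begin{assumption}\label{as:irr}
The state process is irreducible when both actions have positive probability at every state.
\end{assumption}

\begin{assumption}\label{as:rho}
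We have $\bar\gamma:=\gamma\sqrt{(1-\rho')/(1-\rho)}<1$.
\end{assumption}

Assumption~\ref{as:rho} always holds for SARSA. For Q-learning it says that $\rho<1-\gamma^2$. Let $\mu_x$ be the stationary distribution of state-action pairs under $\bar x$, and let $\Pi_x$ be the orthogonal projection onto $\Wcal$ in $L^2(\mu_x)$. The mean of the increment in~\eqref{eq:update} under $\mu_x$ vanishes exactly when $Q=\Pi_x\Tcal Q$.

\begin{definition}\label{def:fp}
A pair $(Q,x)$ with $Q\in\Wcal$ is an $\epsilon$-fixed point if $\|Q-\Pi_x\Tcal Q\|_\infty\le\epsilon$ and $x$ is an $\epsilon$-best reply to the advantage of $Q$.
\end{definition}

For $\rho'=0$, the equation $Q=\Pi_x\Tcal Q$ is the one that Algorithm~2 of~\cite{GMBB} solves within an exploration phase. The condition on $x$ says that the agent has no reason to revise its policy afterwards.

Call an MDP \emph{$\kappa$-positive} if all its transition probabilities are at least $\kappa>0$. In such an MDP, $\mu_x(s,a)\ge\kappa\rho/2$ for all $x$, $s$ and $a$.

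\begin{proposition}\label{prop:single}
Under Assumptions~\ref{as:irr} and~\ref{as:rho}, a $0$-fixed point exists. If $W$ is a state aggregation, its policy can be taken constant on cells. In a $\kappa$-positive MDP, every $0$-fixed point satisfies $\|Q\|_\infty=O(\kappa^{-1/2})$, and finding an $\epsilon$-fixed point for a given $\epsilon>0$ is in PPAD.
\end{proposition}

The proof is in Appendix~\ref{app:exist}. Our second main result is a reduction that works for arbitrary features.

\begin{theorem}\label{thm:hard}
Fix $\gamma,\rho,\rho'$ satisfying Assumption~\ref{as:rho}. There are a polynomial $p$ and an algorithm with the following property. The input is a feature space $W$, a number $\sigma$, and a threshold game with $m$ players such that
\[
k_\sigma(W)\ge p(m)\log_2^2(n/\sigma).
\]
In time polynomial in the input length and $1/\sigma$, the algorithm returns an MDP on $\Scal$ with rewards in $[-1,1]$ and a list of $m$ states. The MDP is $\kappa$-positive with $\kappa\ge1/p(n/\sigma)$, and at every step it restarts from a fixed distribution with probability at least $1/2$. Whenever $(Q,x)$ is an $\epsilon$-fixed point with $\epsilon\le1/p(n/\sigma)$, the restriction of $x$ to the $m$ states solves the threshold game.
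\end{theorem}

Conversely, a small number of non-tabular dimensions makes the problem easy. The next theorem is proved in Appendix~\ref{app:alg}.

\begin{theorem}\label{thm:alg}
Fix $\gamma,\rho,\rho'$ satisfying Assumption~\ref{as:rho}. There is a constant $C_3$ such that the following holds. Given $W$, a $\kappa$-positive MDP with rewards in $[-1,1]$, and $\epsilon\in(0,1)$, let $H=\lceil n/(\kappa\epsilon)\rceil$ and $\sigma=H^{-C_3}$. An $\epsilon$-fixed point can be computed in time $H^{O(k_\sigma(W)+1)}$ times a polynomial in the input length.
\end{theorem}

\begin{corollary}\label{cor:single}
Let Assumption~\ref{as:rho} hold, and let $(W_j,\sigma_j)$ be any explicit family. Consider the problem of finding an $\epsilon$-fixed point of a $\kappa$-positive MDP on the states of $W_j$, with $j$, $1/\epsilon$ and $1/\kappa$ given in unary.
\begin{enumerate}
\item[(i)] If $k(W_j)$ is bounded, the problem is solvable in polynomial time.
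\item[(ii)] If $k_{\sigma_j}(W_j)\ge j$, the problem is PPAD-complete. It is also PPAD-hard to output only a function $Q\in\Wcal$ that is within $\epsilon$ of the Q-function of some $0$-fixed point.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Part~(i) is Theorem~\ref{thm:alg}. For~(ii), note that $\log(n/\sigma_j)=O(\log(j+1))$, with a constant depending on the family. Theorem~\ref{thm:hard} therefore applies for some $j$ polynomial in $m$. Membership is Proposition~\ref{prop:single}. The last assertion follows from Lemma~\ref{lm:lp} in Appendix~\ref{app:alg}, which recovers a policy from such a $Q$.
\end{proof}

A learning algorithm can be simulated on an explicitly given MDP. So, unless PPAD has randomized polynomial-time algorithms, no learning algorithm finds these fixed points in polynomial time for any family as in part~(ii). This covers all choices of step sizes, target networks and replay schemes. Slow mixing is not the cause, since the hard MDPs mix in a constant number of steps.

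When the state space is exponentially large, the obstacle is also statistical. In the next theorem, the policy must be constant on cells, as it is for any rule that selects actions from the values $Q(s,\cdot)$ alone. The proof is in Appendix~\ref{app:samples}.

\begin{theorem}\label{thm:samples}
There are absolute constants $\epsilon_0,c_0>0$ such that the following holds for all $\gamma,\rho,\rho'$ satisfying Assumption~\ref{as:rho} and all large $d$. There are a state space partitioned into $d$ cells and a known transition kernel satisfying Assumption~\ref{as:irr}, under which the next cell is always uniformly distributed. Let $W$ be the space of functions that are constant on cells. Suppose that a randomized algorithm may query $r(s,a)$ at any pairs and, for every reward function with values in $[0,1]$, outputs with probability at least $2/3$ an $\epsilon_0$-fixed point whose policy is constant on cells. Then it makes at least $2^{c_0d}$ queries in the worst case.
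\end{theorem}

\subsection{Proof of Theorem~\ref{thm:hard}.}

We make the states outside $B$ very rare and give some of them very large rewards. On $B$, the projected equation then becomes a tabular Bellman equation with an extra reward that is inversely proportional to the visit frequency. A state carrying this extra reward acts as a sensor for the traffic through it. Each player of the threshold game reads its own sensors in one step. It sends traffic to the sensors of other players through a long path, so that discounting hides those sensors from it.

We first isolate a part of the feature space in which the extra rewards can be controlled.

\begin{lemma}\label{lm:isolate}
Let $k:=k_\sigma(W)\ge1$. One can compute in polynomial time a set $U\subseteq B$ with $|U|\ge\sqrt k/(30\log_2K)$, a map $f:U\to\Scal\setminus B$, a sign $\varsigma\in\{-1,1\}$, and a number $c\in[1/(2K^2),2]$ such that, for all $b,b'\in U$,
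\begin{equation}\label{eq:isolate}
c\le\varsigma\,C(f(b),b)\le2c,\qquad\text{and}\qquad |C(f(b'),b)|\le\frac c{2n}\quad\text{if }f(b')\ne f(b).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:isolate}]
Call a pair $(s,b)$ with $s\notin B$ and $b\in B$ \emph{heavy} if $|C(s,b)|\ge1/(2K^2)$. If some $s$ forms heavy pairs with at least $\sqrt k$ states of $B$, let $U_0$ be the set of these states and let $f\equiv s$.

Otherwise, take $k$ states $b$ as in Lemma~\ref{lm:basis}, and choose $f(b)\notin B$ with $|C(f(b),b)|\ge1/K$. Join distinct $b,b'$ by an edge if $(f(b'),b)$ or $(f(b),b')$ is heavy. Every induced subgraph has average degree less than $2\sqrt k$. Repeatedly selecting a vertex of least degree and deleting its neighbors gives an independent set $U_0$ of size at least $k/(2\sqrt k+1)\ge\sqrt k/3$.

In both cases, group the states of $U_0$ by the sign and the dyadic scale of $C(f(b),b)$. There are at most $10\log_2K$ groups. Let $U$ be the largest group, $\varsigma$ its sign, and $c$ the least value of $|C(f(b),b)|$ on it. The first condition in~\eqref{eq:isolate} follows. The second is vacuous in the first case. In the second case it holds because $c\ge1/K$, so that $1/(2K^2)\le c/(2n)$.
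\end{proof}

\paragraph{Parameters.}
Let $\eta:=(1-\rho)/16$, and let $\ell$ be the least positive integer with $5m^2\gamma^\ell\le\eta^2/72$. Set
\[
\tau:=\frac{2^{-\ell}}{4m},\qquad L:=\lceil C_1/\tau^2\rceil,\qquad M:=C_2\,n^2/c^2,\qquad \xi:=K^{-C_0}.
\]
The constants $C_1$ and $C_2$ are chosen first, and $C_0$ is chosen last. Since $\ell=O(\log(m+1))$, the number $L$ is polynomial in $m$. For a suitable $p$, Lemma~\ref{lm:isolate} gives $|U|\ge1+m(1+\ell+L)$. In particular, $m,L\le n$.

We write $t\approx t'$ if $t-t'=\xi K^{O(1)}$, with an exponent that does not depend on $C_0$. As before, we rescale the rewards only at the end.

\paragraph{States and transitions.}
Select the following distinct states in $U$: a hub $o$ and, for each player $v$, a player state also called $v$, delay states $(v,1),\dots,(v,\ell)$, and a set $Z_v$ of $L$ sensors. Let $Z:=\bigcup_vZ_v$ and $F:=f(Z)$. Define weights
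\[
\nu(s):=\begin{cases}
1/\xi,& s=o,\\
L,& s\text{ is a player state or a delay state},\\
1,& s\text{ is any other state of }B,\\
\xi,& s\notin B.
\end{cases}
\]
The MDP has the following direct transitions.
\begin{itemize}
\item Under action $1$ at a player state $u$, it moves to $(v,1)$ with probability $1/(4m)$ for each $v$ with $J_{vu}=1$, and to each sensor in $Z_u$ with probability $\eta\tau/L$.
\item Under either action at $(v,j)$ with $j<\ell$, it moves to $(v,j+1)$ with probability $1/2$.
\item Under either action at $(v,\ell)$, it moves to each sensor in $Z_v$ with probability $1/(2L)$.
\end{itemize}
At every state-action pair, the remaining probability is at least $1/2$. With that probability the MDP \emph{restarts} from the distribution proportional to $\nu$. It is therefore $\kappa$-positive with $1/\kappa$ polynomial in $K$.

Multiplying $\mu_x$ by a constant does not change $\Pi_x$. Let $\mu$ be the multiple for which the flow into each state $s$ through restarts equals $\nu(s)$, and write $\mu(s)=\sum_a\mu(s,a)$. Then $\mu(s)\ge\nu(s)$, with equality except at delay states and sensors. Flow balance gives
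\[
\mu((v,1))=L+\frac L{4m}(J\bar x)_v,\qquad \mu((v,j+1))=L+\tfrac12\mu((v,j)),
\]
where $J$ acts on the restriction of a policy to the player states. Hence every $z\in Z_v$ has
\[
\mu(z)=\chi_v:=2-2^{-\ell}+\tau\big((J\bar x)_v+\eta\bar x(v)\big).
\]
Define the constant $\chi_v^0:=2-2^{-\ell}+\tau\big(\frac\rho2\sum_uJ_{vu}+\frac{1-\rho}2\big)$. Both $\chi_v$ and $\chi^0_v$ lie in $[1,3]$, and
\begin{equation}\label{eq:chi}
\chi^0_v-\chi_v=\tau\Big((1-\rho)\big(\tfrac12-(Jx)_v\big)-\eta\bar x(v)\Big).
\end{equation}

\paragraph{Rewards.}
Let $q_{1}$ be the distribution on actions that gives probability $1-\rho/2$ to action $1$, and let $q_{-1}$ give that probability to action $0$. For $z\in Z$, let
\[
\lambda_z:=\frac\varsigma c\sum_{s\in F}C(s,z),
\]
which lies in $[1/2,5/2]$ by~\eqref{eq:isolate}. The rewards are
\begin{equation}\label{eq:rewards}
r(s,a):=\frac{\varsigma}{\xi c}\,\frac{q_1(a)}{q_\varsigma(a)}\quad(s\in F),\qquad
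r(z,a):=M\Big(a-1+\frac{\rho'}2\Big)-\frac{\lambda_z}{\chi^0_v}\quad(z\in Z_v),
\end{equation}
and zero elsewhere.

For the rest of the proof, let $(Q,x)$ be a $\xi$-fixed point of this MDP, and write $V=V_Q$. For $b\in B$, define the extra reward
\begin{equation}\label{eq:omega}
\omega(b,a):=\frac{\xi}{\mu(b)\,\bar x(a\mid b)}\sum_{s\in F}C(s,b)\,\bar x(a\mid s)\,r(s,a).
\end{equation}
The sum $\sum_{s\in F}|C(s,b)|$ is at most $2n$ for all $b\in B$, and at most $5c/2$ for $b\in U$ by~\eqref{eq:isolate}. Therefore
\begin{equation}\label{eq:omegabound}
\omega(b,a)=O(n/c)\quad(b\in B),\qquad \omega(b,a)=O(1/\nu(b))\quad(b\in U).
\end{equation}

\begin{lemma}\label{lm:tab}
For large $C_0$, we have $\|Q\|_\infty=K^{O(1)}$ and, for all $b\in B$ and $a\in\{0,1\}$,
\begin{equation}\label{eq:tab}
Q(b,a)\approx r(b,a)+\omega(b,a)+\gamma\sum_{b'\in B}P[b'\mid b,a]V(b').
\end{equation}
\end{lemma}

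\begin{proof}[Proof of Lemma~\ref{lm:tab}]
Let $E:=\Tcal Q-\Pi_x\Tcal Q$. It is orthogonal in $L^2(\mu)$ to the element of $\Wcal$ that equals $C(\cdot,b)$ for action $a$ and zero for the other action. This means that
\[
\mu(b)\bar x(a\mid b)E(b,a)+\xi\sum_{s\notin B}C(s,b)\bar x(a\mid s)E(s,a)=0 .
\]
Since $\|Q-\Pi_x\Tcal Q\|_\infty\le\xi$, we have $|E(s,a)-r(s,a)|\le2\|Q\|_\infty+\xi$ and $|E(b,a)-(\Tcal Q-Q)(b,a)|\le\xi$. Also $\mu(b)\bar x(a\mid b)\ge\rho/2$, and the probability of a transition to $\Scal\setminus B$ is at most $\xi n$. It follows that the two sides of~\eqref{eq:tab} differ by $O(\xi n(1+\|Q\|_\infty))$.

Let $N:=\max_{b\in B,a}|Q(b,a)|$. By~\eqref{eq:C}, $\|Q\|_\infty\le2nN$. With~\eqref{eq:rewards} and~\eqref{eq:omegabound}, we obtain
\[
N\le O(M+n/c)+\gamma N+O\big(\xi n^2(1+N)\big).
\]
For large $C_0$ this gives $N=O(M+n/c)=K^{O(1)}$, and both claims follow.
\end{proof}

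The extra reward depends on the policy at $F$ and $Z$. The term $M$ in~\eqref{eq:rewards} fixes that policy.

\begin{lemma}\label{lm:pin}
For large $C_2$ and $C_0$, we have $V(o)\approx0$ and, for all $z\in Z_v$,
\[
V(z)\approx\lambda_z\Big(\frac1{\chi_v}-\frac1{\chi^0_v}\Big).
\]
Moreover, the contribution of restarts to the sum in~\eqref{eq:tab} is $\approx0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:pin}]
A restart leads to $o$ with probability at least $1-\xi n^2$. By~\eqref{eq:tab} and~\eqref{eq:omegabound}, $Q(o,a)\approx\gamma V(o)$ for both actions. Hence $V(o)\approx0$, and the statement about restarts follows.

In the rest of this proof, the constants in $O(\cdot)$ do not depend on $C_2$. At a sensor $z$ every transition is a restart, so
\[
Q(z,a)\approx r(z,a)+\omega(z,a).
\]
The advantage at $z$ is thus $M+O(n/c)$, which is at least $1$ for large $C_2$. It follows that
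\begin{equation}\label{eq:Vz}
V(z)=\Big(1-\frac{\rho'}2\Big)Q(z,1)+\frac{\rho'}2Q(z,0)
\approx\Big(1-\frac{\rho'}2\Big)\omega(z,1)+\frac{\rho'}2\omega(z,0)-\frac{\lambda_z}{\chi^0_v},
\end{equation}
because the terms containing $M$ cancel. In particular $V(z)=O(n/c)$. Rewards vanish on $B\setminus Z$, so~\eqref{eq:tab} gives $\max_B|V|\le O(n/c)+\gamma\max_B|V|$, that is, $\max_B|V|=O(n/c)$. Using~\eqref{eq:tab} again, the advantage is $O(n/c)$ on $B\setminus Z$.

The advantage belongs to $W$. By~\eqref{eq:C}, its value at $s\in F$ is
\[
M\sum_{z\in Z}C(s,z)+O(n^2/c).
\]
Since $s=f(z)$ for at least one sensor, \eqref{eq:isolate} gives $\varsigma\sum_{z\in Z}C(s,z)\ge c/2$. For large $C_2$, the advantage at $s$ therefore has sign $\varsigma$ and absolute value at least $1$.

By~\eqref{eq:br}, $\bar x(a\mid s)\approx q_\varsigma(a)$ on $F$ and $\bar x(a\mid z)\approx q_1(a)$ on $Z$. Substituting these and~\eqref{eq:rewards} into~\eqref{eq:omega} gives $\omega(z,a)\approx\lambda_z/\chi_v$ for both actions. Equation~\eqref{eq:Vz} completes the proof.
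\end{proof}

We can now compute the advantage at a player state. Let
\[
\Gamma_v:=\Big(\frac1L\sum_{z\in Z_v}\lambda_z\Big)\frac{\chi^0_v-\chi_v}{\chi_v\chi^0_v}.
\]
By Lemma~\ref{lm:pin}, the average of $V$ over $Z_v$ is $\approx\Gamma_v$. The coefficient of $\chi^0_v-\chi_v$ lies in $[1/18,5/2]$. By~\eqref{eq:chi} and the choice of $\eta$, we have $|\Gamma_v|\le5m\tau$ and
\begin{equation}\label{eq:Gamma}
(Jx)_v>\tfrac58\ \Longrightarrow\ \Gamma_v\le-\frac{\eta\tau}{18},\qquad
(Jx)_v<\tfrac38\ \Longrightarrow\ \Gamma_v\ge\frac{\eta\tau}{18}.
\end{equation}

At player and delay states the reward is zero, and $\omega=O(1/L)$ by~\eqref{eq:omegabound}. Applying~\eqref{eq:tab} backwards along a delay path gives
\[
V((v,1))\approx(\gamma/2)^\ell\,\Gamma_v+O(1/L).
\]
Applying it at a player state $u$, and using $(\gamma/2)^\ell/(4m)=\gamma^\ell\tau$, gives
\begin{equation}\label{eq:adv}
Q(u,1)-Q(u,0)\approx\gamma\eta\tau\,\Gamma_u+\gamma^{\ell+1}\tau\sum_vJ_{vu}\Gamma_v+O(1/L).
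\end{equation}

Let $t:=\gamma\eta^2\tau^2/72$. The second term of~\eqref{eq:adv} is at most $5m^2\gamma^{\ell+1}\tau^2\le t$ in absolute value, by the choice of $\ell$. The constant in the third term depends only on $\gamma$ and $\rho$, so this term is at most $t$ for large $C_1$. Since $1/t=O(L)=O(n)$, the error hidden in $\approx$ is at most $t$ for large $C_0$, and we may also require $\xi\le t/8$.

In either case of~\eqref{eq:Gamma}, the first term of~\eqref{eq:adv} has absolute value at least $4t$. The advantage at $u$ is therefore at most $-t$ if $(Jx)_u>5/8$, and at least $t$ if $(Jx)_u<3/8$. By~\eqref{eq:br}, the restriction of $x$ to the player states satisfies~\eqref{eq:thr}.

Finally, let $R$ be the largest absolute reward, which is polynomial in $K$ now that $C_0$ is fixed. A pair $(Q,x)$ is a $(\xi/R)$-fixed point for the rewards $r/R$ exactly when $(RQ,x)$ is a $\xi$-fixed point for $r$. The proof of Theorem~\ref{thm:hard} is complete.

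\section{Conclusions.}\label{sec:con}

We have studied two solution concepts created by linear function approximation, with two actions and one weight vector per action. At inverse-polynomial accuracy, linear approximated equilibria of two-agent teams become PPAD-complete as soon as one dimension of a large feature space is non-negligibly far from tabular. The on-policy fixed points of one agent become PPAD-complete once polynomially many dimensions are, and they remain tractable when the number of non-tabular dimensions is bounded. In both cases the exact problem is easy, so the difficulty is produced by the approximation. Unless PPAD is tractable, polynomial guarantees for such features must therefore restrict the model, as those of~\cite{GMBB,ZXL,Chen} do, and cannot rest on the features alone.

These are worst-case results about reaching a self-consistent solution. They do not say that the policies visited during learning perform badly. In Theorems~\ref{thm:team} and~\ref{thm:hard}, the required accuracy is also much smaller than the approximation error of the features. We leave open the sample complexity of finding a fixed point when the optimal Q-function is exactly representable. It also remains to extend the classification to features that share weights between actions.

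\appendix

\section{Proofs of Propositions~\ref{prop:team} and~\ref{prop:single}}\label{app:exist}

Let $[\,\cdot\,]$ denote coordinatewise truncation to $[0,1]$. If $\alpha(s)\ge0$, then $[x+\alpha](s)-x(s)=\min\{\alpha(s),1-x(s)\}$, while the loss in Definition~\ref{def:br} is the product $\alpha(s)(1-x(s))$. The case $\alpha(s)\le0$ is symmetric. Hence
\begin{equation}\label{eq:clip}
\|[x+\alpha]-x\|_\infty\le\delta
\quad\Longrightarrow\quad
x\text{ is a $\delta\max\{1,\|\alpha\|_\infty\}$-best reply to }\alpha .
\end{equation}
We use the following standard fact~\cite{Pap,EY}. Suppose that a self-map of a cube is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Then finding a point that it moves by at most a given $\delta>0$ is in PPAD.

\begin{proof}[Proof of Proposition~\ref{prop:team}]
Consider the map $(x,y)\mapsto([x+\Pi\alpha^1_y],[y+\Pi\alpha^2_x])$ on $[0,1]^{2n}$. It can be evaluated by linear programming, and by~\eqref{eq:sim} it is Lipschitz with a constant polynomial in $n$. The fitted advantages are $O(\sqrt n)$. Brouwer's theorem, the fact above, and~\eqref{eq:clip} give both claims.
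\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Let $x'(\cdot\mid s)$ give probability $\rho'/2+(1-\rho')x(s)$ to action $1$. Define $\Tcal_x$ like $\Tcal$, with $V_Q(s)$ replaced by $\sum_ax'(a\mid s)Q(s,a)$. We have $x'(a\mid s)\le\frac{1-\rho'}{1-\rho}\bar x(a\mid s)$. As in~\cite{TVR}, Jensen's inequality and stationarity give
\[
\|\Tcal_xQ-\Tcal_xQ'\|_{\mu_x}^2
\le\gamma^2\sum_s\mu_x(s)\sum_ax'(a\mid s)(Q-Q')(s,a)^2
\le\bar\gamma^2\|Q-Q'\|^2_{\mu_x}.
\]
So $\Pi_x\Tcal_x$ has a unique fixed point $Q_x\in\Wcal$, and $\|Q_x\|_{\mu_x}\le1/(1-\bar\gamma)$. It solves a nonsingular linear system that depends continuously on $x$. Let $\alpha_x$ be its advantage.

If $x$ is a $\delta$-best reply to the advantage of $Q$, then $\|\Tcal Q-\Tcal_xQ\|_\infty\le\delta$. Hence a fixed point of the continuous map $x\mapsto[x+\alpha_x]$ gives a $0$-fixed point $(Q_x,x)$, and Brouwer's theorem provides one. For state aggregation, this map preserves the set of policies that are constant on cells, so Brouwer's theorem can be applied on that set.

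Now let the MDP be $\kappa$-positive, so that $\|\cdot\|_\infty\le\sqrt{2/(\kappa\rho)}\,\|\cdot\|_{\mu_x}$. Every $0$-fixed point has $Q=Q_x$, which gives the stated bound. If $x$ is a $\delta$-best reply to $\alpha_x$, then $\|Q_x-\Pi_x\Tcal Q_x\|_\infty\le\delta\sqrt{2/(\kappa\rho)}$. By~\eqref{eq:clip}, it remains to show that $x\mapsto Q_x$ is computable in polynomial time and has a polynomial Lipschitz constant.

Let $P_x$ be the state transition matrix under $\bar x$. The stationary distribution of states is the row vector $\kappa\one^\top(I-P_x+\kappa\one\one^\top)^{-1}$. The matrix $P_x-\kappa\one\one^\top$ is nonnegative with row sums $1-n\kappa$, so this inverse has $\ell_\infty$ operator norm at most $1/(n\kappa)$. In the coordinates of Lemma~\ref{lm:basis}, the matrix $A$ of the linear system for $Q_x$ satisfies $\theta^\top A\theta\ge(1-\bar\gamma)(\kappa\rho/2)\|\theta\|_2^2$. Both systems can be solved in polynomial time, have coefficients that are Lipschitz in $x$, and have inverses bounded by a polynomial in $n/\kappa$. The claim follows.
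\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Once $Q$ is given, the conditions on the policy are linear in the stationary distribution.

\begin{lemma}\label{lm:lp}
Consider a $\kappa$-positive MDP, a function $Q\in\Wcal$, and $\epsilon>0$. Let $\epsilon_1:=\epsilon\kappa\rho/(8n)$. There is a linear program of polynomial size, each of whose feasible points yields a policy $x$ such that $(Q,x)$ is an $\epsilon$-fixed point. It is feasible if $\|Q-Q^*\|_\infty\le\epsilon_1$ for some $0$-fixed point $(Q^*,x^*)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:lp}]
The unknown is a probability distribution $\mu$ on $\Scal\times\{0,1\}$, with marginal $\mu(s)$. The constraints are
\begin{subequations}
\begin{align}
&\mu(s')=\sum_{s,a}\mu(s,a)P[s'\mid s,a],&&\forall s',\label{eq:lp1}\\
&\mu(s,a)\ge\tfrac\rho2\mu(s),\ \text{ with equality if }Q(s,a)<\max_{a'}Q(s,a')-\epsilon,&&\forall s,a,\label{eq:lp2}\\
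&\Big|\sum_s\mu(s,a)C(s,b)(\Tcal Q-Q)(s,a)\Big|\le4\epsilon_1,&&\forall b\in B,\ a.\label{eq:lp3}
\end{align}
\end{subequations}
Suppose that $\|Q-Q^*\|_\infty\le\epsilon_1$. Then $\mu_{x^*}$ satisfies~\eqref{eq:lp1}. It satisfies~\eqref{eq:lp2} because $2\epsilon_1\le\epsilon$. It satisfies~\eqref{eq:lp3} because the sum vanishes for $Q^*$, and replacing $Q^*$ by $Q$ changes the residual by at most $2\epsilon_1$.

Conversely, let $\mu$ be feasible. By~\eqref{eq:lp1} and~\eqref{eq:lp2}, $\mu=\mu_x$ for a policy $x$ that is an $\epsilon$-best reply to the advantage of $Q$. Fix $a$, and let $h:=(\Pi_x\Tcal Q-Q)(\cdot,a)\in W$. By the definition of $\Pi_x$, followed by~\eqref{eq:C} and~\eqref{eq:lp3},
\[
\frac{\kappa\rho}2\|h\|_\infty^2\le\sum_s\mu(s,a)h(s)^2=\sum_s\mu(s,a)h(s)(\Tcal Q-Q)(s,a)\le4n\epsilon_1\|h\|_\infty .
\]
Hence $\|h\|_\infty\le\epsilon$.
\end{proof}

It remains to list few candidates for $Q$, one of which is within $\epsilon_1$ of a $0$-fixed point $(Q^*,x^*)$. By Proposition~\ref{prop:single}, $\|Q^*\|_\infty\le R$ for a known $R=H^{O(1)}$. Take $C_3$ large enough that $3n^2\sigma<1$, and let $B_0$ be the set of $\sigma$-tabular states.

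For $s\in B_0$, every entry of $\Pi e_s$ is within $\sigma$ of the corresponding entry of $e_s$. Applying~\eqref{eq:C} to $\Pi e_s$ gives
\[
\Big|e_s(s')-\sum_{b\in B}C(s',b)e_s(b)\Big|\le3n\sigma,\qquad\forall s'\notin B .
\]
If $s\notin B$, the choice $s'=s$ gives a contradiction. Hence $B_0\subseteq B$ and $|B\setminus B_0|=k_\sigma(W)$, and $|C(s',b)|\le3n\sigma$ for all $b\in B_0$ and $s'\notin B$. The orthogonality relation
\[
\sum_s\mu_{x^*}(s,a)C(s,b)(\Tcal Q^*-Q^*)(s,a)=0
\]
then shows that $|(\Tcal Q^*-Q^*)(b,a)|\le\sigma H^{O(1)}$ for $b\in B_0$, with an exponent independent of $C_3$.

Enumerate all assignments of multiples of $\sigma$ in $[-R,R]$ to $(B\setminus B_0)\times\{0,1\}$. There are at most $(2R/\sigma+1)^{2k_\sigma(W)}$ of them. For each assignment, the values on $B_0\times\{0,1\}$ determine a function $Q\in\Wcal$ through~\eqref{eq:C}. This dependence is nonexpansive in the supremum norm, since $3n^2\sigma<1$. Replacing the values on $B_0\times\{0,1\}$ by those of $\Tcal Q$ is therefore a $\gamma$-contraction. After $O(\log H)$ iterations from zero, we obtain a candidate $Q$ with $|\Tcal Q-Q|\le\sigma$ on $B_0\times\{0,1\}$.

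Consider an assignment within $\sigma$ of $Q^*$. Let $E$ be the largest value of $|Q-Q^*|$ on $B_0\times\{0,1\}$, or zero if $B_0$ is empty. Then
\[
\|Q-Q^*\|_\infty\le E+2n\sigma,\qquad E\le\gamma(E+2n\sigma)+\sigma H^{O(1)} .
\]
So $\|Q-Q^*\|_\infty\le\sigma H^{O(1)}\le\epsilon_1$ for large $C_3$. Solving the linear program of Lemma~\ref{lm:lp} for every candidate proves Theorem~\ref{thm:alg}.

\section{Proof of Theorem~\ref{thm:samples}}\label{app:samples}

We use the following theorem of Rubinstein~\cite{Rub}, which builds on~\cite{Bab}; see also~\cite{BR}. There are constants $\epsilon_N\in(0,1)$ and $c_0>0$ such that, for all large $d$, any randomized algorithm that finds an $\epsilon_N$-Nash equilibrium with probability at least $2/3$ in every $d$-player game with two actions per player and payoffs in $[0,1]$ makes at least $2^{c_0d}$ payoff queries in the worst case.

Let $\epsilon_0:=\epsilon_N/5$ and $\ell:=\lceil((1-\rho)\epsilon_0)^{-2}\rceil$. For a word $h\in\{0,1\}^\ell$, let $\varphi(h)$ be the truncation to $[\epsilon_0,1-\epsilon_0]$ of
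\[
\frac1{1-\rho}\Big(\frac1\ell\sum_{j=1}^\ell h_j-\frac\rho2\Big).
\]

Consider a game with payoffs $u_1,\dots,u_d$. A state of the MDP consists of an index $v\in\{1,\dots,d\}$ and, for every player $i$, a word $h^i\in\{0,1\}^\ell$ and a bit $z_i$. The cell of the state is $v$. Action $a$ earns the reward $u_v(a,z_{-v})$. Then $a$ is appended to $h^v$ and the oldest letter is dropped. The bit $z_v$ is redrawn, and equals $1$ with probability $\varphi(h^v)$ for the new word. Finally, a new index is drawn uniformly.

This kernel does not depend on the game. It satisfies Assumption~\ref{as:irr}, since any words and bits can be produced by visiting each cell $\ell$ times. Each reward query can be answered with one payoff query.

Let $x\in[0,1]^d$ be a policy that is constant on cells. Consider the distribution under which $v$ is uniform, the pairs $(h^i,z_i)$ are independent of each other and of $v$, the letters of $h^i$ are independent with mean $\bar x_i$, and $z_i$ has conditional mean $\varphi(h^i)$. Each transition preserves this distribution, so it is the stationary one. In particular, the bits $z_i$ are independent, with means $x'_i:=\mathbb E[\varphi(h^i)]$. The quantity that is truncated in the definition of $\varphi$ has mean $x_i$ and standard deviation at most $\epsilon_0$. Hence
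\begin{equation}\label{eq:xx}
|x'_i-x_i|\le2\epsilon_0 .
\end{equation}
The profile $x'$ can be computed from $x$ without queries.

For aggregation, $\Pi_x$ is the conditional expectation given the cell and the action. Given the cell, the action is independent of the bits, and the next cell is uniform. Thus, for $Q\in\Wcal$,
\[
(\Pi_x\Tcal Q)(v,a)=u_v(a,x'_{-v})+\frac\gamma d\sum_{i=1}^dV_Q(i),
\]
where payoffs are extended to mixed strategies by expectation.

Let $(Q,x)$ be an $\epsilon_0$-fixed point. The advantage of $Q$ in cell $v$ is then within $2\epsilon_0$ of
\[
\alpha_v:=u_v(1,x'_{-v})-u_v(0,x'_{-v})\in[-1,1].
\]
The loss $\alpha^+-x\alpha$ is $1$-Lipschitz in $\alpha$ and $|\alpha|$-Lipschitz in $x$. By~\eqref{eq:xx},
\[
\alpha_v^+-x'_v\alpha_v\le\epsilon_0+2\epsilon_0+2\epsilon_0=\epsilon_N,\qquad\forall v .
\]
So $x'$ is an $\epsilon_N$-Nash equilibrium of the game, and Theorem~\ref{thm:samples} follows.

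\end{document}
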